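\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\hr}{\hat{\boldsymbol{\rho}}}
\newcommand{\cv}{\rightsquigarrow}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{A Sharp Lower Bound for Density-Corrected Graph Filters,\\
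and the Density That Attains It}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shift operator of a geometric graph can be corrected for non-uniform sampling by dividing its edge weights by the sampling density. Paolino et al.\ learn this density by training a spectral network on an auxiliary task, and conjecture that, under homophily, training recovers the true density. We determine which density the population loss selects when the network is a linear spectral filter of bounded variation. The graph is sampled from a $d$-dimensional torus, its Laplacian annihilates constants, the features are noisy values of a Mat\'ern field of smoothness $s$, and $\log N\ll\text{degree}\ll N^{2s/(2s+d)}$. For every convergent sequence of candidate densities we prove an explicit lower bound on the squared error. For $0<s<1$ the bound is attained, constant included. In that range, filters of the combinatorial Laplacian asymptotically reach the Bayes risk, in regression or in node classification, if and only if the candidate converges to a multiple of $\rho^{1+2/(2s+d)}a^{d+2}$, where $\rho$ is the true density and $a$ is the rescaled neighborhood radius. The conjecture therefore fails in this setting, and in regression the true density can be suboptimal by an arbitrarily large factor. We also find a normalization of the Laplacian whose optimal density does not depend on the radius.
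\end{abstract}

\section{Introduction}

A geometric graph records which points of a hidden sample lie close to each other. Its degrees reflect two different things: how densely each region is sampled, and how far each node reaches. Both enter the continuum limit of the graph Laplacian \cite{hein,ting,hoffmann}. The classical remedy for the first is to divide the edge weights by an estimate of the density \cite{coifman,cheng}. The same correction is used to build Gaussian priors on point clouds \cite{sanz}.

Paolino, Bojchevski, G\"unnemann, Kutyniok and Levie \cite{source} develop this idea for non-uniform geometric graphs, where both the density and the radius vary. They define a family of graph shift operators (GSOs) that take a candidate density as a parameter, and they prove that the true density yields a Monte-Carlo approximation of a latent operator. Since the degree confounds density and radius, they train the candidate together with a spectral network on an auxiliary task. They argue that the task depends on the latent space and not on how it was sampled, and they conjecture that on homophilic graphs this procedure learns the sampling density \cite[Section~2.5]{source}.

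To decide such a question, one must compare the losses of different candidates. Convergence rates are too coarse for this. Green, Balakrishnan and Tibshirani \cite{green} prove that regression on the eigenvectors of the combinatorial Laplacian attains the minimax rate over Sobolev balls. Shi, Balasubramanian and Polonik \cite{shi} obtain the same rate for a three-parameter family of reweighted Laplacians. In both works the constants are unspecified. Other work learns or selects the GSO for a task \cite{dasoulas,abbahaddou}, or studies the number of smoothing steps for a fixed GSO \cite{keriven}. We know of no earlier result that gives the exact asymptotic loss as a function of the density correction.

Spline theory suggests what to expect. Silverman \cite{silverman} showed that a cubic smoothing spline acts as a kernel smoother with local bandwidth proportional to $\rho^{-1/4}$; see \cite{sollich} for Gaussian processes. A good predictor smooths less where it has more data. It thus needs some of the dependence on the sampling that the true density removes. This observation is our starting point. The form of the Bayes risk below is also to be expected from that literature and from Widom's eigenvalue asymptotics \cite{widom}, and we do not claim it as new. Our subject is what a filter of the graph can achieve.

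\subsection{Our Contribution}

We study linear spectral filters of bounded variation, applied to a noisy Mat\'ern field of smoothness $s$ on a flat torus of any dimension. The GSOs are the Laplacians of \cite{source} that annihilate constants and are normalized by powers of the weighted degree. The radius may be discontinuous, and the degree may lie anywhere in the range $\log N\ll\text{degree}\ll N^{2s/(2s+d)}$.

Theorem~\ref{thm:loss} bounds from below the squared error of every convergent sequence of candidate densities. For $0<s<1$ the bound is the exact limit. It then says precisely how much the correction of \cite{source} can be improved: at constant radius, by the factor $1/\int\rho^{d/(2s+d)}$, and no further by any predictor.

Theorem~\ref{thm:learned} identifies, for $0<s<1$, the only limit density that reaches the Bayes risk, up to scale. It is the same for regression and for node classification. It differs from the true density whenever the latter is non-constant and the radius is piecewise constant. The theorem excludes normalizations of random-walk type, for which the leading term of the squared error does not depend on the candidate at all. This refutes the conjecture of \cite{source} for linear task networks trained on the population loss. It does not affect their approximation result, and it does not address their link-prediction experiments.

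Section~\ref{sec:examples} draws the consequences for hubs and gives a normalization under which the optimal density is a known power of the true one. All proofs are in Appendix~\ref{sec:proofs}.

\section{Density-Corrected Filters on Geometric Graphs}

In this section we fix the graph model and the tasks, compute the loss of a candidate density, and minimize it.

\subsection{Graphs and Shift Operators}

The latent space is $\T=\R^d/\mathbb{Z}^d$, with Lebesgue measure and flat distance $|x-y|$. The points $x_1,x_2,\dots$ are drawn independently from a positive Lipschitz probability density $\rho$. Limits are taken as $N\to\infty$, and the index $N$ is usually suppressed.

\begin{definition}\label{def:profile}
A \emph{profile} is a Riemann integrable function on $\T$ with values in a compact subset of $(0,\infty)$. A sequence of vectors $\mathbf g\in\R^N$ \emph{converges} to a profile $g$, written $\mathbf g\cv g$, if for large $N$ all entries lie in a fixed compact subset of $(0,\infty)$, and $N^{-1}\sum_i|g_i-g(x_i)|\to0$.
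\end{definition}

We write $g\propto g'$ if $g/g'$ is almost everywhere constant. Node $i$ has radius $ha_i$, where $h=h_N$ is deterministic and $\mathbf a\cv a$. As in \cite{source}, distinct nodes are adjacent, $A_{ij}=1$, when
\[
|x_i-x_j|\le h\max(a_i,a_j).
\]
Hub regions correspond to a piecewise constant $a$. In addition, any $o(N)$ nodes may be made hubs, with a bounded radius ratio, without changing $a$.

\begin{definition}\label{def:gso}
Fix $\gamma_1,\gamma_2\in\R$ and put $\kappa=1-\gamma_1-\gamma_2$. For a \emph{candidate density} $\hr\in(0,\infty)^N$, let
\[
(\bL_{\hr}v)_i=\frac1N\sum_j\frac{A_{ij}}{\hat\rho_j}\,V_i^{-\gamma_1}V_j^{-\gamma_2}\,(v_j-v_i),
\qquad V_i=\frac1N\sum_j\frac{A_{ij}}{\hat\rho_j}.
\]
\end{definition}

This is \cite[Definition~4]{source} with $m^{(1)}(t)=m^{(3)}(t)=t^{-\gamma_1}$ and $m^{(2)}(t)=m^{(4)}(t)=t^{-\gamma_2}$. The combinatorial Laplacian has $\gamma_1=\gamma_2=0$, so $\kappa=1$. The random-walk Laplacian and the Laplacian introduced in \cite[Appendix~C]{source} have $\kappa=0$. The matrix $-\bL_{\hr}$ is diagonalizable with non-negative spectrum.

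\begin{definition}\label{def:filter}
Fix $M\ge1$. The class $\mathcal F$ consists of all $f:[0,\infty)\to\R$ with $f(0)=1$ and total variation at most $M$. The associated \emph{filter} is the matrix $f(-\bL_{\hr})$.
\end{definition}

The class contains every non-increasing response with values in $[0,1]$ and $f(0)=1$, such as heat kernels, resolvents and spectral cutoffs. There is no bound on the polynomial order, and $f$ may depend on the graph. Multiplying $\hr$ by a constant only rescales $\bL_{\hr}$, which $\mathcal F$ absorbs. The normalization of $\hr$ therefore plays no role.

\subsection{Two Homophilic Tasks}

Fix $s>0$ and put $r=2s+d$. Let $u$ be the centered real Mat\'ern Gaussian field with covariance
\[
\E\,u(x)u(x')=\sum_{\xi\in2\pi\mathbb Z^d}c_\xi\,e_\xi(x-x'),
\qquad c_\xi=(1+|\xi|^2)^{-r/2},\quad e_\xi(x)=e^{\ii\xi\cdot x}.
\]
The node features are $y_i=u(x_i)+\sigma\varepsilon_i$, with fixed $\sigma>0$ and independent standard Gaussian $\varepsilon_i$. For a real $N\times N$ matrix $\bF$, the losses in \emph{regression} and \emph{node classification} are
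\[
R(\bF)=\frac1N\sum_i\E\big(u(x_i)-(\bF y)_i\big)^2,\qquad
\Err(\bF)=\frac1N\sum_i\mathbb P\big(\sign(\bF y)_i\ne\sign u(x_i)\big),
\]
where $\sign 0=1$. The expectations are over $u$ and $\varepsilon$ only. The radii, the candidate density and the filter may depend on the points in any way, but not on $u$ or $\varepsilon$. The density network of \cite{source}, whose inputs are degrees, is of this kind.

Let $R_*$ and $\Err_*$ be the \emph{Bayes risks}: the smallest losses over all measurable predictors that see $y$ and the latent points. By Gaussianity, they are attained by the posterior mean, which is linear in $y$, and by its sign.

Both tasks meet the premises of the conjecture. The law of $u$ is invariant under the isometries of $\T$ and does not involve $\rho$ or $a$. Moreover, the endpoints of any edge have the same label with probability $1-o(1)$ as $h\to0$.

The natural smoothing length is $\ell=(\sigma^2/N)^{1/r}$. Throughout, we assume
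\begin{equation}\label{eq:regime}
Nh^d/\log N\to\infty,\qquad h/\ell\to0.
\end{equation}
The degrees are of order $Nh^d$, so this is the range $\log N\ll\text{degree}\ll N^{2s/r}$. Except for Proposition~\ref{prop:smooth}, all results hold on one event of probability one, simultaneously for all convergent sequences of radii and candidate densities. They also hold along subsequences.

\subsection{The Loss of a Candidate Density}

For a profile $\hat\rho$, define
\begin{equation}\label{eq:b}
b=\Big(\frac{\rho\,a^d}{\hat\rho}\Big)^{\kappa}a^2,\qquad
\Phi(b)=\Big(\int_{\T}\rho\,b^{s}\Big)^{d/r}\Big(\int_{\T}b^{-d/2}\Big)^{2s/r},\qquad
C_0=\frac1{(2\pi)^d}\int_{\R^d}\frac{\dd\eta}{1+|\eta|^r}.
\end{equation}
The function $b$ is the local diffusion coefficient of $\bL_{\hr}$.

\begin{theorem}\label{thm:loss}
Assume \eqref{eq:regime}, and let $\hr\cv\hat\rho$.
\begin{enumerate}
\item[(i)] For every $s>0$,
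\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\ \ell^{-2s}\inf_{f\in\mathcal F}R\big(f(-\bL_{\hr})\big)\ \ge\ C_0\,\Phi(b).
\end{equation}
\item[(ii)] If $0<s<1$, the limit exists and equals $C_0\Phi(b)$. Moreover, $\ell^{-2s}R_*\to C_0\int\rho^{d/r}$.
\end{enumerate}
\end{theorem}

No rate of convergence is required of $\hr$. The graph may also be too sparse for its rescaled Laplacian to converge pointwise. For smoother signals, the bound remains sharp under stronger assumptions.

\begin{proposition}\label{prop:smooth}
Let $s\ge1$, $\gamma_1=\gamma_2=0$ and $a_i=1$ for all $i$. Assume \eqref{eq:regime} and $h^{d+2}/(\ell^{d+4}\log N)\to\infty$. Let $\hat\rho_i=\hat\rho(x_i)$ for a deterministic profile with $\rho/\hat\rho\in C^\infty$. Then $\ell^{-2s}\inf_{f\in\mathcal F}R(f(-\bL_{\hr}))\to C_0\Phi(b)$ in probability.
\end{proposition}

\subsection{The Learned Density}

Since $(\rho b^s)^{d/r}(b^{-d/2})^{2s/r}=\rho^{d/r}$, H\"older's inequality gives
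\begin{equation}\label{eq:holder}
\Phi(b)\ge\int\rho^{d/r},\qquad\text{with equality if and only if } b\propto\rho^{-2/r}.
\end{equation}
For $\kappa\ne0$, the equality case is $\hat\rho\propto\rho_*$, where
\begin{equation}\label{eq:star}
\rho_*=\rho^{\,1+2/(\kappa r)}\;a^{\,d+2/\kappa}.
\end{equation}

\begin{theorem}\label{thm:learned}
Assume \eqref{eq:regime}, $0<s<1$ and $\kappa\ne0$, and let $\hr\cv\hat\rho$. Consider the ratios
\[
\inf_{f\in\mathcal F}R\big(f(-\bL_{\hr})\big)\big/R_*
\qquad\text{and}\qquad
\inf_{f\in\mathcal F}\Err\big(f(-\bL_{\hr})\big)\big/\Err_*.
\]
If $\hat\rho\propto\rho_*$, both tend to $1$. Otherwise, both have lower limit strictly greater than $1$.
\end{theorem}

This determines the outcome of training whenever the density network can express $\rho_*$ and its output converges.

\begin{corollary}\label{cor:training}
Assume \eqref{eq:regime}, $0<s<1$ and $\kappa\neq0$. Let $\mathcal H_N$ be sets of candidate densities that contain a sequence converging to a multiple of $\rho_*$. Let $(\hr,f)$ minimize one of the two losses over $\mathcal H_N\times\mathcal F$, up to a factor $1+o(1)$. Then every subsequential limit $\hat\rho$ of $\hr$ satisfies $\hat\rho\propto\rho_*$. If $a$ takes finitely many values and $\rho$ is not constant, no subsequence converges to a multiple of $\rho$.
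\end{corollary}

Subsequential limits exist, for example, when $\mathcal H_N$ consists of the samples of a fixed set of profiles that is compact in the uniform norm. The assumption on $\mathcal H_N$ is mild. The rescaled degree converges to $\rho a^d$, and
\begin{equation}\label{eq:degree}
\rho_*=(\rho a^d)^{1+2/(\kappa d)}\;\rho^{-4s/(\kappa dr)}.
\end{equation}
A network that can output the true density can therefore output $\rho_*$ after one more nodewise operation involving the degree.

\section{Examples}\label{sec:examples}

We now specialize the formulas. Unless stated otherwise, $0<s<1$.

\subsection{Constant Radius}

Let $a=1$. The true density gives $b=1$ and $\Phi(b)=1$ for every $\kappa$. Its best squared error therefore exceeds the Bayes risk by the asymptotic factor
\[
\Big(\int\rho^{d/r}\Big)^{-1}.
\]
This is greater than $1$ unless $\rho$ is uniform, and it becomes arbitrarily large as $\rho$ concentrates.

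The correction of \cite{source} still helps the combinatorial Laplacian. With no correction, $b=\rho$. For non-constant $\rho$, the function $t\mapsto\log\Phi(\rho^t)$ is convex with its only minimum at $t=-2/r$. Hence $\Phi(\rho)>\Phi(1)>\Phi(\rho^{-2/r})$. Dividing by $\rho$ moves in the right direction, and the optimum is to divide by $\rho^{1+2/r}$. An improvement on the task is thus not sufficient evidence that the density has been recovered.

\subsection{Hubs}

For the combinatorial Laplacian, $\rho_*=\rho^{1+2/r}a^{d+2}$. It depends on the radius more strongly than the degree does. By \eqref{eq:degree}, among locations with the same limiting degree, $\rho_*$ is a strictly \emph{decreasing} function of $\rho$. The locations that the degree cannot tell apart are thus ranked in reverse order.

\begin{example}
Take the circle and $s=1/2$, so that $\rho_*=\rho^2a^3$. Let the sampling be uniform, with $a=4$ on one half of the circle and $a=1$ on the other. The ratio $4$ is the one used in the synthetic experiments of \cite{source}. The optimal density is $64$ times larger on the hub region, although the true density is constant. With the true density, $b=a^3$, and the best squared error is asymptotically $\sqrt{(9/2)(9/16)}\approx1.59$ times the Bayes risk.
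\end{example}

\subsection{Normalized Laplacians}

If $\kappa=0$, then $b=a^2$ for every $\hat\rho$. The leading term of the squared error then carries no information about the density. The lower bound extends to two further GSOs of \cite{source}. Let $\bL^{\mathrm{rw}}_{\hr}$ be the case $(\gamma_1,\gamma_2)=(1,0)$, and let $\mathbf V=\diag(V_i)$.

\begin{proposition}\label{prop:normalized}
Assume \eqref{eq:regime}, and let $\hr\cv\hat\rho$. For every $s>0$, the bound \eqref{eq:lower} holds with $b=a^2$ for the symmetric normalized Laplacian $\mathbf V^{1/2}\bL^{\mathrm{rw}}_{\hr}\mathbf V^{-1/2}$ and for the right normalized Laplacian $\mathbf V\bL^{\mathrm{rw}}_{\hr}\mathbf V^{-1}$.
\end{proposition}

\subsection{First-Order Filters}

The failure at hubs does not require filters of high order.

\begin{proposition}\label{prop:first}
Assume \eqref{eq:regime}, and let $s>0$, $\gamma_1=\gamma_2=0$ and $\hr\cv\hat\rho$. With $g=\rho a^d/\hat\rho$,
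\[
\inf_{t\in\R}R(\bI+t\bL_{\hr})\ \to\ \sigma^2\bigg(1-\frac{(\int\rho g)^2}{\int\rho g^2}\bigg).
\]
\end{proposition}

The limit vanishes exactly when $\hat\rho\propto\rho a^d$, so a first-order filter selects the degree. At constant radius this is the true density, in agreement with the conjecture. With hub regions, the true density leaves an error that does not tend to zero.

\subsection{Separating the Density from the Radius}

The radius disappears from \eqref{eq:star} for exactly one value of $\kappa$, namely $\kappa=-2/d$. One may take $\gamma_1=1+2/d$ and $\gamma_2=0$. Then
\[
\rho_*=\rho^{\,2s/(2s+d)}
\]
for every radius profile, piecewise constant or not. In the setting of Corollary~\ref{cor:training}, raising a limit of the learned densities to the power $1+d/(2s)$ and normalizing gives $\rho$. This requires knowledge of $d$ and $s$.

\section*{Conclusions}

We computed the asymptotic squared error of density-corrected spectral filters, and found that for $0<s<1$ and $\kappa\ne0$ both tasks select the density \eqref{eq:star}. The reason is that the best local smoothing length is proportional to $\rho^{-1/(2s+d)}$, and a filter can produce it only through the candidate density.

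The analysis has limits. It concerns population losses, convergent candidates and linear task networks, and it does not cover the unnormalized adjacency matrix or the signless Laplacian. Since $\rho_*$ reaches the Bayes risk, it remains asymptotically optimal in any larger class of task networks, including nonlinear ones, but it need not be the only optimum there. Which densities are optimal for a nonlinear network of fixed depth? Which one does link prediction select? We leave these questions open.

\appendix
\section{Proofs}\label{sec:proofs}

We first compare the graph with the torus through a transport map, a technique taken from \cite{burago,trillos}. We then show that a filter acts on waves of length comparable to $\ell$ as multiplication by a function. This is the frozen-coefficient idea of semiclassical analysis, carried out in the energy norm so that it tolerates sparse graphs and rough weights. Finally, we sum over the waves.

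A function on $\T$ is identified with its vector of values at the nodes. We write $\|v\|_N^2=N^{-1}\sum_i|v_i|^2$, and $\|\cdot\|_{\HS}$ is the Frobenius norm. Constants $C$ do not depend on $N$. The squared error at node $i$ is
\begin{equation}\label{eq:Ri}
R_i(\bF)=\sum_\xi c_\xi\big|((\bI-\bF)e_\xi)_i\big|^2+\sigma^2\sum_jF_{ij}^2 .
\end{equation}
Since $\sigma^2/N=\ell^r$, averaging over $i$ gives
\begin{equation}\label{eq:R}
\ell^{-2s}R(\bF)=\ell^d\sum_\xi\frac{\|(\bI-\bF)e_\xi\|_N^2}{(\ell^2+|\ell\xi|^2)^{r/2}}+\ell^d\|\bF\|_{\HS}^2 .
\end{equation}

\subsection{From the Graph to the Torus}

By \eqref{eq:regime}, there are integers $n=n_N$ with $nh\to\infty$ and $Nn^{-d}/\log N\to\infty$. Divide $\T$ into $n^d$ cubes of side $1/n$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely every cube contains $1+o(1)$ times its expected number of points, uniformly over the cubes. We work on this event.

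Split each cube into sets $U_i$ of equal measure $m_i$, one for each point $x_i$ in it, and put $T(x)=x_i$ on $U_i$. Then, uniformly,
\[
Nm_i\,\rho(x_i)\to1,\qquad |T(x)-x|\le\sqrt d/n=o(h).
\]
For a vector $v$, let $\tilde v$ be the function equal to $v_i$ on $U_i$. Then $\|v\|_N^2=(1+o(1))\int\rho|\tilde v|^2$, uniformly in $v$. If $g$ is Riemann integrable, then $g\circ T\to g$ almost everywhere, so $\|g\|_N^2\to\int\rho|g|^2$. For vectors with entries in a fixed compact subset of $(0,\infty)$, it follows that $\mathbf g\cv g$ if and only if $\tilde{\mathbf g}\to g$ in measure.

Fix $K_0,K>0$ with $2K_0\le a_i\le K/2$ for large $N$, and let $\mathcal B=\{z\in\R^d:|z|\le K\}$. Translations are continuous in $L^1$. Hence $\mathbf g\cv g$ also implies $\tilde{\mathbf g}(x+hz)\to g(x)$ in measure on $\T\times\mathcal B$.

Given $(x,z)\in\T\times\mathcal B$, let $i$ and $j$ be the indices with $x\in U_i$ and $x+hz\in U_j$. Put $A_N(x,z)=A_{ij}+\delta_{ij}$. Since $|x_i-x_j|=h(|z|+o(1))$, for large $N$ we have $A_N=1$ on $\{|z|\le K_0\}$, and
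\[
A_N(x,z)\to\mathbf 1\{|z|\le a(x)\}\quad\text{in measure}.
\]
For large $N$, any two points in the cells of adjacent nodes are within distance $hK$. Therefore
\[
h^{-d}\tilde V(x)=\int_{\mathcal B}\frac{A_N(x,z)}{Nm_j\hat\rho_j}\dd z+O\Big(\frac1{Nh^d}\Big).
\]
With $\omega_d$ the volume of the unit ball, we obtain
\begin{equation}\label{eq:V}
\big(V_i/(\omega_dh^d)\big)_i\ \cv\ \rho a^d/\hat\rho .
\end{equation}
Taking $\hat\rho_i=1$ shows that all degrees are of order $Nh^d$, and that the rescaled degree converges to $\rho a^d$.

Put $p_i=(V_i/(\omega_dh^d))^{-\gamma_1}$, $q_i=(V_i/(\omega_dh^d))^{-\gamma_2}/\hat\rho_i$ and $w_i=q_i/p_i$. These vectors converge to profiles $p$, $q$ and $w$, and $b=pq\rho a^{d+2}$. The matrix $-\bL_{\hr}$ is a positive multiple of the matrix $\bH$ given by
\[
(\bH v)_i=\frac{k_d\,\ell^2}{Nh^{d+2}}\,p_i\sum_jA_{ij}q_j(v_i-v_j),
\qquad k_d=2\Big(\int_{|z|\le1}z_1^2\dd z\Big)^{-1}.
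\]
As $\mathcal F$ is invariant under dilations, it suffices to study $f(\bH)$ for $f\in\mathcal F$.

The matrix $\bH$ is self-adjoint and non-negative for the inner product $\langle v,v'\rangle_w=N^{-1}\sum_iw_i\overline{v_i}v'_i$, whose norm $\|\cdot\|_w$ is equivalent to $\|\cdot\|_N$. Thus $\|g(\bH)\|_{\mathrm{op}}\le C\sup|g|$ for every bounded $g$. With $Dg(x,z)=(\ell/h)(g(x+hz)-g(x))$, the energy is
\begin{align}
\mathcal E(v,v')=\langle v,\bH v'\rangle_w
&=\frac{k_d\,\ell^2}{2N^2h^{d+2}}\sum_{i,j}A_{ij}q_iq_j\,\overline{(v_i-v_j)}\,(v'_i-v'_j)\label{eq:Esum}\\
&=\frac{k_d}2\int_{\T\times\mathcal B}G_N\,\overline{D\tilde v}\,D\tilde v',
\qquad G_N=\frac{A_N\,q_iq_j}{N^2m_im_j}.\label{eq:Eint}
\end{align}
The kernels $G_N$ are uniformly bounded, and bounded away from zero on $\{|z|\le K_0\}$. They converge in $L^2$ to
\[
G(x,z)=q(x)^2\rho(x)^2\,\mathbf 1\{|z|\le a(x)\}.
\]
Write $\mathcal E(v)=\mathcal E(v,v)$ and $\|v\|_{\mathcal E}^2=\|v\|_w^2+\mathcal E(v)$. Over any fixed ball centered at $0$, we have $\int|e^{\ii\zeta\cdot z}-1|^2\dd z\asymp\min(|\zeta|,1)^2$. Plancherel's theorem therefore gives
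\begin{equation}\label{eq:fourier}
\mathcal E(v)\asymp\|D\tilde v\|_{L^2(\T\times\mathcal B)}^2\asymp\sum_\xi\min(|\ell\xi|,\ell/h)^2\,\big|\widehat{\tilde v}(\xi)\big|^2 .
\end{equation}
Finally, \eqref{eq:Esum} and the bound on the degrees show that, for Lipschitz $g$,
\begin{equation}\label{eq:leibniz}
\mathcal E(gv)\le C\big(\|g\|_\infty^2\,\mathcal E(v)+\ell^2\operatorname{Lip}(g)^2\|v\|_N^2\big).
\end{equation}
In particular, $\mathcal E(e_\xi)\le C|\ell\xi|^2$.

\subsection{Filters Acting on Waves}

\begin{definition}\label{def:symbol}
Let $S:\T\times\R^d\to\R$ be bounded and measurable. A sequence of real matrices $\bF_N$ with bounded operator norms \emph{has symbol} $S$ if the following holds for almost every $\eta$. The function $S(\cdot,\eta)$ is Riemann integrable, and
\[
\big\|\bF_N(\phi e_{\xi_N})-S(\cdot,\eta)\,\phi e_{\xi_N}\big\|_N\to0
\]
whenever $\phi$ is Riemann integrable, $\xi_N\in2\pi\mathbb Z^d$ and $\ell\xi_N\to\eta$. The same is required of the transposes $\bF_N^{\mathsf T}$.
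\end{definition}

The symbol of a product is the product of the symbols. Bounded diagonal matrices $\diag(\mathbf g)$ have symbol $g$ if $\tilde{\mathbf g}$ converges in measure to a Riemann integrable function $g$. Both facts follow directly from the definition.

\begin{lemma}\label{lem:symbol}
If $f\in\mathcal F$ is continuous, then $f(\bH)$ has symbol $f(b(x)|\eta|^2)$. Every sequence $f_N\in\mathcal F$ has a subsequence along which $f_N(\bH)$ has symbol $f(b(x)|\eta|^2)$ for some $f\in\mathcal F$.
\end{lemma}

\begin{proof}
Fix $\eta$ and $\xi=\xi_N$ with $\ell\xi\to\eta$. Write $\psi=\phi e_\xi$ and $b_\eta=b|\eta|^2$.

\emph{Step 1: the resolvent.} Let $\phi$ be smooth. Then $\|\nabla\psi\|_\infty\le C/\ell$, so $\tilde\psi-\psi=o(h/\ell)$ uniformly. Since $h/\ell\to0$ and $\ell\to0$,
\[
D\tilde\psi(x,z)=\ii(\eta\cdot z)\psi(x)+o(1)\quad\text{uniformly}.
\]
Given $\epsilon>0$, choose a smooth $G'$ with $\|G-G'\|_{L^2}\le\epsilon$. Put $\Gamma(x,z)=\ii(\eta\cdot z)G'(x,z)\psi(x)$. By \eqref{eq:Eint}, \eqref{eq:fourier} and the Cauchy--Schwarz inequality,
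\[
\Big|\mathcal E(v,\psi)-\frac{k_d}2\int\overline{D\tilde v}\;\Gamma\Big|\le(C\epsilon+o(1))\,\|v\|_{\mathcal E},
\]
uniformly in $v$. A change of variable in $x$ gives
\begin{align*}
\int\overline{D\tilde v}\;\Gamma
&=\int\overline{\tilde v(x)}\;\frac\ell h\big(\Gamma(x-hz,z)-\Gamma(x,z)\big)\dd x\dd z\\
&=\int\overline{\tilde v(x)}\,\big((\eta\cdot z)^2G'(x,z)\psi(x)+o(1)\big)\dd x\dd z,
\end{align*}
with a uniform $o(1)$. Replacing $G'$ by $G$ costs at most $C\epsilon\|v\|_N$. Moreover,
\[
\frac{k_d}2\int_{\mathcal B}(\eta\cdot z)^2G(x,z)\dd z=q^2\rho^2a^{d+2}|\eta|^2=\rho w\,b_\eta,
\qquad
\int\overline{\tilde v}\,\rho w\,b_\eta\psi=\langle v,b_\eta\psi\rangle_w+o(1)\|v\|_N .
\]
As $\epsilon$ is arbitrary, $|\langle v,(\bH-b_\eta)\psi\rangle_w|\le o(1)\|v\|_{\mathcal E}$ uniformly in $v$. Apply this to
\[
v=(\bI+\bH)^{-1}(\bH-b_\eta)\psi=\psi-(\bI+\bH)^{-1}(1+b_\eta)\psi .
\]
For this $v$ the left-hand side equals $\|v\|_{\mathcal E}^2$. Hence $\|v\|_N\to0$.

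\emph{Step 2: continuous filters.} The operators $\bI-(\bI+\bH)^{-1}(1+b_\eta)$ are uniformly bounded, and smooth functions are dense in $L^2$. The conclusion of Step~1 therefore extends to every Riemann integrable $\phi$. Replacing $\phi$ by $\phi/(1+b_\eta)$ yields
\begin{equation}\label{eq:cont}
\|g(\bH)\psi-g(b_\eta)\psi\|_N\to0
\end{equation}
for $g(\lambda)=(1+\lambda)^{-1}$. By iteration, \eqref{eq:cont} holds for polynomials in $(1+\lambda)^{-1}$. By the Weierstrass theorem, it holds for every continuous $g$ with a finite limit at infinity. This includes every continuous $f\in\mathcal F$.

\emph{Step 3: varying filters.} Write $f_N$ as a difference of two uniformly bounded non-decreasing functions. By Helly's selection theorem, both converge pointwise along a subsequence. Let $f\in\mathcal F$ be the limit of $f_N$. Let $Z$ be the countable set consisting of $0$ and the jump points of the two monotone limits. Then $f$ is continuous outside $Z$, and $f_N(\lambda_N)\to f(\lambda)$ whenever $\lambda_N\to\lambda\notin Z$.

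The distribution of $b$ has at most countably many atoms. So, for all but countably many values of $|\eta|$, the set $\{x:b_\eta(x)\in Z\}$ is null. Fix such an $\eta$. Then $f(b_\eta)$ is Riemann integrable.

Let $\mu_N$ be the spectral measure defined by $\int g\dd\mu_N=\langle\psi,g(\bH)\psi\rangle_w$. By \eqref{eq:cont}, it converges weakly to the image $\mu_\infty$ of $\rho w|\phi|^2\dd x$ under $b_\eta$, and $\mu_\infty(Z)=0$. For continuous, compactly supported $g$, the extended continuous mapping theorem gives
\[
\|(f_N-g)(\bH)\psi\|_w^2=\int(f_N-g)^2\dd\mu_N\to\int(f-g)^2\dd\mu_\infty .
\]
The quantity $\|(f-g)(b_\eta)\psi\|_w^2$ has the same limit. We can choose $g$ to make this limit arbitrarily small. Together with \eqref{eq:cont}, this gives $\|f_N(\bH)\psi-f(b_\eta)\psi\|_N\to0$.

\emph{Step 4: transposes.} With $\mathbf W=\diag(w_i)$, we have $g(\bH)^{\mathsf T}=\mathbf Wg(\bH)\mathbf W^{-1}$ for every real $g$. Since $\mathbf w\cv w$, the claims for the transposes follow from Steps 2 and 3 applied to $\phi/w$.
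\end{proof}

To compute Frobenius norms, we need an almost orthonormal family of waves. For fixed $\Lambda>1$, let $\Pi_\Lambda$ be the Euclidean orthogonal projection onto the span of the vectors $\rho^{-1/2}e_\xi$ with $|\ell\xi|\le\Lambda$.

\begin{lemma}\label{lem:frame}
The Gram matrix of these vectors for $\|\cdot\|_N$ differs from the identity by $o(1)$ in operator norm. Moreover, uniformly in $v$ and with $C$ independent of $\Lambda$,
\begin{equation}\label{eq:approx}
\|(\bI-\Pi_\Lambda)v\|_N\le\big(C/\Lambda+o(1)\big)\|v\|_{\mathcal E}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be a trigonometric polynomial with frequencies $|\ell\xi|\le\Lambda$. Each coordinate of $T(x)-x$ is at most $1/n$ in absolute value, and $n\ell\to\infty$. The Taylor series of $t$, summed over multi-indices $\nu$, gives
\begin{equation}\label{eq:taylor}
\|t\circ T-t\|_{L^2}\le\sum_{\nu\ne0}\frac{n^{-|\nu|}}{\nu!}\|\partial^\nu t\|_{L^2}\le\big(e^{d\Lambda/(n\ell)}-1\big)\|t\|_{L^2}=o(1)\|t\|_{L^2}.
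\end{equation}
Since $\|\rho^{-1/2}t\|_N=(1+o(1))\|t\circ T\|_{L^2}$, the first claim follows.

For the second, put $v'=\rho^{1/2}v$. Let $t$ be the part of the Fourier series of $\tilde v'$ with $|\ell\xi|\le\Lambda$. Once $\ell/h\ge\Lambda$, the bounds \eqref{eq:fourier} and \eqref{eq:leibniz} give $\|\tilde v'-t\|_{L^2}\le C\|v\|_{\mathcal E}/\Lambda$. Now use $\|v-\rho^{-1/2}t\|_N=(1+o(1))\|\tilde v'-t\circ T\|_{L^2}$ and \eqref{eq:taylor}.
\end{proof}

Suppose that $\bF=\bF_N$ has symbol $S$. By the first part of Lemma~\ref{lem:frame},
\[
\|\Pi_\Lambda\bF\|_{\HS}^2=\|\bF^{\mathsf T}\Pi_\Lambda\|_{\HS}^2=(1+o(1))\sum_{|\ell\xi|\le\Lambda}\|\bF^{\mathsf T}(\rho^{-1/2}e_\xi)\|_N^2 .
\]
Regard a sum over $\ell\xi\in2\pi\ell\,\mathbb Z^d$ as the integral of a step function of $\eta$. Definition~\ref{def:symbol} and bounded convergence then give
\begin{align}
\ell^d\|\Pi_\Lambda\bF\|_{\HS}^2&\to\frac1{(2\pi)^d}\int_{|\eta|\le\Lambda}\int_{\T}S^2\dd x\dd\eta,\label{eq:noise}\\
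\ell^d\!\!\sum_{1/\Lambda\le|\ell\xi|\le\Lambda}\frac{\|(\bI-\bF)e_\xi\|_N^2}{(\ell^2+|\ell\xi|^2)^{r/2}}
&\to\frac1{(2\pi)^d}\int_{1/\Lambda\le|\eta|\le\Lambda}\int_{\T}\frac{\rho\,(1-S)^2}{|\eta|^r}\dd x\dd\eta.\label{eq:bias}
\end{align}
Take $S=f(b|\eta|^2)$, and put $P=\int\rho b^s$ and $Q=\int b^{-d/2}$. Substitute $\zeta=\sqrt{b(x)}\,\eta$. As $\Lambda\to\infty$, the sum of the two limits increases to
\[
J(f)=\frac1{(2\pi)^d}\int_{\R^d}\Big[P\,|\zeta|^{-r}\big(1-f(|\zeta|^2)\big)^2+Q\,f(|\zeta|^2)^2\Big]\dd\zeta .
\]
The integrand is minimized pointwise by $f_*(\lambda)=(1+(Q/P)\lambda^{r/2})^{-1}$, and its minimum is $Qf_*(|\zeta|^2)$. Therefore
\begin{equation}\label{eq:J}
J(f)\ge J(f_*)=C_0\,Q\,(P/Q)^{d/r}=C_0\Phi(b).
\end{equation}
The next lemma allows a few nodes to be discarded, which we will need for classification.

\begin{lemma}\label{lem:lower}
Suppose $\bF_N$ has symbol $f(b|\eta|^2)$, and let $\mathcal I_N$ be a set of $N-o(N)$ nodes. Then
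\[
\liminf\ \ell^{-2s}N^{-1}\sum_{i\in\mathcal I_N}R_i(\bF_N)\ge C_0\Phi(b).
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the coordinate projection onto $\mathcal I_N$. It has symbol $1$. By \eqref{eq:Ri}, the quantity in question is the right-hand side of \eqref{eq:R} with $\bI-\bF$ replaced by $\Omega(\bI-\bF)$ and $\bF$ replaced by $\Omega\bF$. Keep only the frequencies $1/\Lambda\le|\ell\xi|\le\Lambda$, and use $\|\Omega\bF\|_{\HS}\ge\|\Pi_\Lambda\Omega\bF\|_{\HS}$. Both $\Omega\bF$ and $\bI-\Omega(\bI-\bF)$ have symbol $f(b|\eta|^2)$. Apply \eqref{eq:noise} to the first and \eqref{eq:bias} to the second. Then let $\Lambda\to\infty$ and use \eqref{eq:J}.
\end{proof}

\subsection{A Bound for All Predictors}

Put $\ell_i=\ell\rho(x_i)^{-1/r}$ and $\beta_i=C_0\ell_i^{2s}$. Then $\beta_i\asymp\ell^{2s}$, and
\begin{equation}\label{eq:beta}
\ell^{-2s}N^{-1}\sum_i\beta_i\to C_0\int\rho^{1-2s/r}=C_0\int\rho^{d/r}.
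\end{equation}
The following is the standard duality argument for the posterior variance.

\begin{lemma}\label{lem:bayes}
Uniformly over all nodes $i$ and all real matrices $\bF$, we have $R_i(\bF)\ge(1-o(1))\beta_i$.
\end{lemma}

\begin{proof}
For smooth real $g$, we have $g(x_i)=\sum_\xi\widehat g(\xi)((\bI-\bF)e_\xi)_i+\sum_jF_{ij}g(x_j)$. By \eqref{eq:Ri} and the Cauchy--Schwarz inequality,
\[
g(x_i)^2\le R_i(\bF)\Big(\sum_\xi|\widehat g(\xi)|^2/c_\xi+\ell^{-r}\|g\|_N^2\Big).
\]
Take $g(x)=\chi((x-x_i)/\ell_i)$ for a fixed non-zero $\chi\in C_c^\infty(\R^d)$. Then $|\widehat g(\xi)|=\ell_i^d|\widehat\chi(\ell_i\xi)|$, so the first term in the parentheses is a Riemann sum. Also $\|g\|_N^2=(1+o(1))\rho(x_i)\ell_i^d\int\chi^2$, because $n\ell\to\infty$. Since $\ell^{-r}\rho(x_i)=\ell_i^{-r}$, the expression in parentheses equals
\[
(1+o(1))\,\ell_i^{-2s}\|\chi\|_*^2,\qquad\|\chi\|_*^2=\frac1{(2\pi)^d}\int(1+|\eta|^r)|\widehat\chi(\eta)|^2\dd\eta,
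\]
uniformly in $i$. Thus $R_i(\bF)\ge(1-o(1))\,\ell_i^{2s}\chi(0)^2/\|\chi\|_*^2$. For $\widehat\chi=(1+|\eta|^r)^{-1}$, the last quotient equals $C_0$. This function can be approximated in $\|\cdot\|_*$ by elements of $C_c^\infty$. Evaluation at $0$ is continuous in that norm, since $r>d$. The lemma follows.
\end{proof}

\subsection{The Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
(i) Choose nearly optimal filters $f_N$ along a subsequence that realizes the lower limit. Apply Lemma~\ref{lem:symbol}, and then Lemma~\ref{lem:lower} with all nodes kept.

(ii) For $0<\epsilon<1/2$, let $f$ be $(f_*-\epsilon)/(1-2\epsilon)$, truncated to $[0,1]$. This function is continuous and non-increasing. It equals $1$ near $0$ and has compact support. In particular, $f\in\mathcal F$. Since $f\le f_*/(1-2\epsilon)$ and $1-f\le(1-f_*)/(1-2\epsilon)$, we have $J(f)\le(1-2\epsilon)^{-2}J(f_*)$. It therefore suffices to show that $\bF=f(\bH)$ satisfies $\limsup\ell^{-2s}R(\bF)\le J(f)$.

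By Lemma~\ref{lem:symbol}, the limits \eqref{eq:noise} and \eqref{eq:bias} apply. Three parts of \eqref{eq:R} remain. In bounding them, constants may depend on $f$ but not on $\Lambda$.

\emph{Noise outside the range of $\Pi_\Lambda$.} As $f$ has compact support, $\|v\|_{\mathcal E}\le C\|v\|_N$ on the range of $\bF$. By \eqref{eq:approx}, there is a fixed $\Lambda_0$ such that $\Pi_{\Lambda_0}$ is injective on this range for large $N$. Hence $\operatorname{rank}\bF\le C\ell^{-d}$. Using \eqref{eq:approx} again,
\[
\ell^d\|(\bI-\Pi_\Lambda)\bF\|_{\HS}^2\le\ell^d\,(\operatorname{rank}\bF)\,\|(\bI-\Pi_\Lambda)\bF\|_{\mathrm{op}}^2\le C\Lambda^{-2}+o(1).
\]

\emph{High frequencies.} Since $\|(\bI-\bF)e_\xi\|_N\le C$, the terms with $|\ell\xi|>\Lambda$ contribute at most $C\Lambda^{-2s}$.

\emph{Low frequencies.} Since $(1-f(\lambda))^2\le C\lambda$, we have $\|(\bI-\bF)e_\xi\|_N^2\le C\mathcal E(e_\xi)\le C|\ell\xi|^2$. The terms with $|\ell\xi|<1/\Lambda$ therefore contribute at most
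\[
C\ell^{2-2s}\sum_{0<|\xi|<1/(\Lambda\ell)}|\xi|^{2-r}\le C\Lambda^{2s-2}.
\]
This is the only step that uses $s<1$.

Letting $N\to\infty$, then $\Lambda\to\infty$, and then $\epsilon\to0$ proves the first claim. For the Bayes risk, Lemma~\ref{lem:bayes} and \eqref{eq:beta} give the lower bound, because the posterior mean is linear. For the upper bound, apply the first claim and \eqref{eq:holder} to the combinatorial Laplacian with $\hat\rho_i=\rho_*(x_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Only the bound on the low frequencies has to be replaced. Here $p_i=1$, $q_i=1/\hat\rho(x_i)$, and $b=\rho/\hat\rho$ is smooth. In this proof, $\E$ is the expectation over the points. Define
\[
(\mathcal A\psi)(x)=\frac{k_d\ell^2}{h^2}\int_{|z|\le1}b(x+hz)\big(\psi(x)-\psi(x+hz)\big)\dd z .
\]
In the Taylor expansion of the integrand, the term linear in $z$ integrates to zero. Hence $\|\mathcal A\psi\|_{C^k}\le C_k\ell^2\|\psi\|_{C^{k+2}}$. For $\xi\ne0$, it follows that $\|\mathcal A^je_\xi\|_{C^k}\le C_{j,k}|\ell\xi|^{2j}|\xi|^k$.

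Given $x_i$, the number $N(\bH\psi)_i$ is a sum of $N-1$ independent terms. Each has mean $(\mathcal A\psi)(x_i)$ and second moment at most $C\ell^4h^{-d-2}\|\psi\|_{C^1}^2$. Thus
\[
\E\|\bH\psi-\mathcal A\psi\|_N^2\le\frac{C\ell^4}{Nh^{d+2}}\|\psi\|_{C^1}^2 .
\]
Let $f$ be the truncated filter from the proof of Theorem~\ref{thm:loss}. Since $f=1$ near $0$, the functions $g_j(\lambda)=(1-f(\lambda))/\lambda^j$, with $g_j(0)=0$, are bounded. They satisfy $g_j(\bH)=g_{j+1}(\bH)\bH$. Fix an integer $m>s/2$. By induction,
\[
(\bI-f(\bH))e_\xi=g_m(\bH)\mathcal A^me_\xi+\sum_{j=0}^{m-1}g_{j+1}(\bH)(\bH-\mathcal A)\mathcal A^je_\xi .
\]
The operator norms of the $g_j(\bH)$ are bounded for every sample. So, for $0<|\ell\xi|\le1$,
\[
\E\|(\bI-f(\bH))e_\xi\|_N^2\le C|\ell\xi|^{4m}+\frac{C\ell^4|\xi|^2}{Nh^{d+2}} .
\]
The term $\xi=0$ vanishes. For $s\ge1$, we have $\sum_{|\ell\xi|\le1}c_\xi|\xi|^2\le C\log N$. The expected contribution of the frequencies $|\ell\xi|<1/\Lambda$ to \eqref{eq:R} is therefore at most
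\[
C\Lambda^{2s-4m}+C\,\ell^{d+4}h^{-d-2}\log N=C\Lambda^{2s-4m}+o(1).
\]
Markov's inequality and the rest of the proof of Theorem~\ref{thm:loss} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
The statement for regression follows from Theorem~\ref{thm:loss} and \eqref{eq:holder}.

For classification, we use the following elementary fact twice. Let $Y_1,\dots,Y_N$ be positive numbers with bounded ratios. If $X_i\ge(1-o(1))Y_i$ uniformly and $\sum_iX_i\le(1+o(1))\sum_iY_i$, then
\begin{equation}\label{eq:fact}
N^{-1}\sum_i|X_i/Y_i-1|\to0.
\end{equation}
Indeed, the negative parts of $X_i-Y_i$ sum to $o(\sum_iY_i)$, and hence so do the positive parts.

Let $\tau^2=\E u(x)^2$. For a matrix $\bF$, let $\theta_i\in[0,\pi]$ be the angle between the Gaussian variables $u(x_i)$ and $(\bF y)_i$ in $L^2(\mathbb P)$, with $\theta_i=\pi/2$ if the latter is zero. By the rotation invariance of the standard Gaussian in the plane, node $i$ is misclassified with probability $\theta_i/\pi$. Let $t_i\ge0$ minimize $\E(u(x_i)-t_i(\bF y)_i)^2$, and call the minimum $R_i'$. Then $R'_i=\tau^2\sin^2\min(\theta_i,\pi/2)\le R_i(\bF)$, and
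\begin{equation}\label{eq:angle}
(1-o(1))\frac{\sqrt{\beta_i}}\tau\le\frac{\sqrt{R'_i}}\tau\le\theta_i\le\frac{\sqrt{R_i(\bF)}}\tau+\frac{\pi R_i(\bF)}{\tau^2}.
\end{equation}
The first inequality is Lemma~\ref{lem:bayes}. The last is trivial if $R_i(\bF)\ge\tau^2$. Otherwise $\theta_i<\pi/2$, and it follows from $\arcsin x\le x+x^2$ on $[0,1]$.

Put $E_N=(\pi\tau N)^{-1}\sum_i\sqrt{\beta_i}\asymp\ell^s$. Applying \eqref{eq:angle} to the posterior mean gives $\Err_*\ge(1-o(1))E_N$.

Suppose that $\hat\rho\propto\rho_*$. By Theorem~\ref{thm:loss} and \eqref{eq:beta}, there are filters with $\sum_iR_i(\bF)\le(1+o(1))\sum_i\beta_i$. Apply \eqref{eq:fact} with $X_i=R_i(\bF)$ and $Y_i=\beta_i$. The last inequality in \eqref{eq:angle} then gives $\Err(\bF)\le(1+o(1))E_N$. Hence the classification ratio tends to $1$. The choice $\hat\rho_i=\rho_*(x_i)$ is always available, so this also shows that $\Err_*=(1+o(1))E_N$.

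Conversely, suppose that $\bF=f_N(\bH)$, with $f_N\in\mathcal F$, satisfies $\Err(\bF)\le(1+o(1))E_N$ along a subsequence. By Lemma~\ref{lem:symbol}, we may assume that $\bF$ has symbol $f(b|\eta|^2)$. By \eqref{eq:angle}, we can apply \eqref{eq:fact} with $X_i=\sqrt{R'_i}$ and $Y_i=\sqrt{\beta_i}$. This gives a set $\mathcal I_N$ of $N-o(N)$ nodes on which $R'_i\le(1+o(1))\beta_i$ uniformly.

Since $f_N(0)=1$, the matrix $\bF$ fixes constant vectors. The term $\xi=0$ in \eqref{eq:Ri} therefore gives $R'_i\ge(1-t_i)^2$. Hence $t_i\to1$ uniformly on $\mathcal I_N$. Let $\bF'$ be obtained from $\bF$ by multiplying row $i$ by $t_i$ for each $i\in\mathcal I_N$. It has the same symbol as $\bF$, and $R_i(\bF')=R'_i$ on $\mathcal I_N$. Lemma~\ref{lem:lower} and \eqref{eq:beta} now give $\Phi(b)\le\int\rho^{d/r}$. By \eqref{eq:holder}, $\hat\rho\propto\rho_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:training}]
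By Theorem~\ref{thm:learned}, the infimum of the loss over $\mathcal H_N\times\mathcal F$ is $1+o(1)$ times the Bayes risk. The same theorem, applied along a convergent subsequence of the minimizers, gives $\hat\rho\propto\rho_*$. If $\rho_*\propto\rho$, then $\rho^{2/r}a^{d\kappa+2}$ is almost everywhere constant. When $a$ takes finitely many values, $\rho$ then takes finitely many values outside a null set. As $\rho$ is continuous and $\T$ is connected, $\rho$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normalized}]
Let $\bH$ correspond to $\bL^{\mathrm{rw}}_{\hr}$, so that $b=a^2$. The filters in question are $\mathbf V^\theta f_N(\bH)\mathbf V^{-\theta}$ with $\theta\in\{1/2,1\}$. By \eqref{eq:V}, the two diagonal factors have reciprocal symbols after rescaling. Along a subsequence given by Lemma~\ref{lem:symbol}, the product therefore has symbol $f(b|\eta|^2)$, and Lemma~\ref{lem:lower} applies.
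\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
The diagonal entries of $\bF=\bI+t\bL_{\hr}$ are $1-tV_i$. By \eqref{eq:Ri}, $R(\bF)\ge\sigma^2N^{-1}\sum_i(1-tV_i)^2$. By \eqref{eq:V}, the minimum of the right-hand side over $t$ converges to the stated limit, and it is attained at some $t=O(h^{-d})$.

For this $t$, each row of $\bF$ has $O(Nh^d)$ non-zero off-diagonal entries, each of size $O(1/(Nh^d))$. They add $o(1)$ to the noise term. The remaining error at node $i$ is $-t(\bL_{\hr}u)_i$. It is a combination, with bounded total weight, of differences $u(x_j)-u(x_i)$ with $|x_i-x_j|\le Kh$. Its variance tends to zero uniformly in $i$, because the covariance of $u$ is continuous.
\end{proof}

\end{document}
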